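# Dimension-Free Error Bounds for the Dynamic Mean-Field Theory of Continuous Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous random network is a neural field equation whose coupling kernel $J$ is a centered Gaussian function with covariance operator $\square$. Its dynamic mean-field theory replaces the recurrent input by a self-consistent Gaussian field. There is no number of neurons to send to infinity, so we ask which property of $\square$ makes this replacement accurate. We assume that the neurons form a probability space, that the activation is bounded with three bounded derivatives, and that the mean-square operator norm of $J$ is bounded. The error is measured on smooth spatial averages over a finite time interval. For translation-invariant covariances on compact abelian groups and a nonconstant activation, the worst error over deterministic inputs tends to zero if and only if $\|\square\|\to0$. Under an absolute integrability bound on the covariance, this error has the exact order $\|\square\|^{1/2}$. For arbitrary covariances satisfying that bound, we prove an upper estimate with two more terms, which measure the reciprocity of the couplings and the spatial coherence of the noise. No constant depends on the space of neurons. For the $p$-adic toy model of Zúñiga-Galindo, cut off at $N$ neurons and normalized to fixed gain, the worst error has order $N^{-(1-\rho)/2}$ for $0\le\rho<1$, order $(\log N)^{-1/2}$ for $\rho=1$, and order one for $\rho>1$.

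## 1 Introduction

We study the network

$$\partial_t h(x,t)=-\gamma h(x,t)+\int_\Omega J(x,y)\,\phi(h(y,t))\,d\mu(y)+\eta(x,t).\tag{1}$$

Here $(\Omega,\mu)$ is the space of neurons, $\phi$ is an activation function, $\eta$ is an input, and $\gamma>0$. The kernel $J$ is a centered Gaussian element of $L^2(\Omega^2)$ with covariance operator $\square$. Zúñiga-Galindo [13] attaches a dynamic mean-field theory (DMFT) to every such $\square$. In it, the recurrent term is a Gaussian field whose covariance is obtained by integrating the kernel of $\square$ against $\phi(h)\phi(h)$.

For $N$ neurons with independent couplings, this replacement goes back to Sompolinsky, Crisanti and Sommers [12], and it is justified by letting $N\to\infty$. The network (1) may already have infinitely many neurons, and all its couplings may be correlated. This raises a question that is not asked in [13]: *which property of $\square$ makes the DMFT accurate, and what takes the place of $1/N$?*

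For stationary kernels on compact abelian groups, the answer is the largest eigenvalue $v^2$ of $\square$. Suppose that $J$ has bounded mean-square operator norm and that $\phi$ is bounded, smooth and nonconstant. On a finite time interval, the worst error over deterministic inputs then lies between constant multiples of $v$ and $v^{1/4}$. If the covariance satisfies an absolute integrability bound, it has exactly the order $v$. Averaging over the disorder does not remove the error: for some input, a bias of order at least $v^2$ remains. These statements form Theorem 2.

Theorem 1 drops stationarity and keeps the integrability bound. It estimates the error by $v+r+\nu$, where $r$ measures the reciprocity of the couplings and $\nu$ the spatial coherence of the noise. No independence, finite range or product structure is assumed for the couplings.

The main difficulty is that no neuron can be removed from the network, since its row of $J$ may be correlated with all other rows. We integrate by parts in $J$ instead. Second derivatives of $h$ with respect to $J$ contain products of two $L^2$ functions, which $J$ does not control. We use an identity in which these derivatives cancel.

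Our results concern equation (1) itself, and not the cutoff generating functionals of [13]. They do not cover spaces of infinite measure or infinite time. The proofs of the theorems are in the appendices.

## 2 Related work

### 2.1 Mean-field limits

For independent Gaussian couplings, rigorous limits were obtained by Ben Arous and Guionnet [4] for spin glass dynamics, and by Moynot and Samuelides [8] for neural networks. Arnese and Hu [1] prove rates of order $N^{-1/2}$ for asymmetric Langevin dynamics with i.i.d. couplings. They also treat non-Gaussian disorder and distances on path space, which we do not.

The closest earlier result is due to Faugeras, MacLaurin and Tanré [5]. They consider stationary Gaussian couplings on $\mathbb Z/N\mathbb Z$ with summable correlations and a positive spectral density. With independent Brownian noises and a Lipschitz activation, they prove a large deviation principle and convergence of the empirical measure.

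In discrete time, Reeves [10] obtains dimension-free bounds for the Gaussian orthogonal ensemble, which extend to matrices with correlated rows and columns. Gueddari, Hachem and Najim [6] allow variance profiles and correlations between opposite entries. Both works include the reaction terms caused by reciprocity. Physical derivations for hierarchical networks and for networks with motifs appear in [7] and [11]; the latter finds that some motifs destroy self-averaging.

We know of no earlier error bound for a general covariance operator, and no earlier necessary and sufficient condition for stationary ones.

### 2.2 Gaussian analysis

The parameter $v$ governs the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel [2], which concerns spectra. Our Lemma 4 adapts their estimate for crossing terms.

Bellec and Zhang [3] use the second-order Stein formula to study $\xi\cdot f(\xi)-\operatorname{div}f(\xi)$ for a Gaussian vector $\xi$. Our Lemma 6 is a version of that formula with a test function. Their linear approximation gives a central limit theorem when the Hilbert–Schmidt norm of $Df$ is negligible. In our problem that norm need not be small. For the standard Gaussian tools used below we refer to [9].

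## 3 Random networks and their mean-field theory

### 3.1 The kernel

Let $(\Omega,\mu)$ be a standard Borel probability space. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2=L^2(\Omega,\mu)$. Kernels are identified with integral operators, and bounded functions with multiplication operators.

We expand $J$ in eigenfunctions of $\square$:

$$J=\sum_k\xi_kA_k,\qquad K(x,y,x',y')=\sum_kA_k(x,y)A_k(x',y').\tag{2}$$

The $\xi_k$ are independent standard Gaussian variables. The $A_k$ are orthogonal in $L^2(\Omega^2)$, and the summable numbers $\|A_k\|_{HS}^2$ are the eigenvalues of $\square$. We fix Borel versions for which $\sum_kA_k(x,y)^2$ is finite everywhere, and integrable in $y$ for every $x$. Set

$$v=\|\square\|_{op}^{1/2},\qquad \mathcal T(R)=\mathbb E[JRJ]=\sum_kA_kRA_k,\qquad r=\sup_{\|R\|_{op}\le1}\|\mathcal T(R)\|_{op}.\tag{3}$$

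We use the following hypotheses.

- **(H1)** $\mathbb E\|J\|_{op}^2\le\kappa^2$.
- **(H2)** $\int|K(x,y,x',y')|\,d\mu(y')\le\kappa^2$ for all $x,y,x'$.
- **(H3)** $\Omega$ is a compact metrizable abelian group, $\mu$ is its Haar measure, and $K=K_0(x-x',y-y')$ with $K_0$ continuous.

Under (H3) we write $K_0(x,y)=\sum_{\chi,\psi}\widehat K(\chi,\psi)\chi(x)\overline{\psi(y)}$, where $\chi,\psi$ run over the characters. Then $\widehat K\ge0$ and $v^2=\max\widehat K$. We take the $A_k$ to be multiples of the real and imaginary parts of $\chi(x)\overline{\psi(y)}$.

### 3.2 The network

Throughout, $\phi\in C^3(\mathbb R)$ is bounded, together with its first three derivatives. The letter $C$ denotes constants depending only on $\kappa,\gamma,\phi$. We consider

$$h(t)=a(t)+\int_0^tP_{t-s}\,J\phi(h(s))\,ds,\qquad 0\le t\le T.\tag{4}$$

Here $P_t(x,dy)$ is a nonnegative kernel, Borel in $(t,x)$, with $P_t(x,\Omega)\le e^{-\gamma t}$ and $\mu P_t\le e^{-\gamma t}\mu$. In particular $\|P_t\|_{op}\le e^{-\gamma t}$. Picard iteration gives a unique solution of (4).

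Equation (1) is the case $P_t=e^{-\gamma t}I$, with $a$ the solution of the uncoupled equation. A symmetric Markov semigroup multiplied by $e^{-\gamma t}$ gives the reaction-diffusion networks proposed in [13, Problem 3].

The *input* $a$ is a random element of $C([0,T];L^2)$, independent of $J$, of which we fix a jointly measurable version. We assume that

$$\operatorname{Var}\Phi(a)\le\nu^2$$

for every $\Phi$ that is $1$-Lipschitz for the norm $\sup_t\|a(t)\|$. A deterministic input has $\nu=0$. For a Gaussian input, the Poincaré inequality allows $\nu^2=\sup_{t,\|e\|=1}\operatorname{Var}\langle e,a(t)\rangle$.

### 3.3 The mean-field equation

Write $q=(x,t)$. By a *covariance* we mean a kernel $G(q,q')=g_q\cdot g_{q'}$, where $g$ is a bounded Borel map into a separable Hilbert space. Let $Z^G$ be a measurable centered Gaussian field with covariance $G$, independent of $(a,J)$. Define

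$$\mathcal N(G)(q,q')=\mathbb E\big[\phi(a(q)+Z^G(q))\,\phi(a(q')+Z^G(q'))\big].$$

For a kernel $M$ on $\Omega^2$, let

$$\mathcal KM(z,z')=\iint K(z,y,z',y')M(y,y')\,d\mu(y)\,d\mu(y').$$

For a kernel $Q(q,q')$, denote by $Q(s,s')$ the kernel on $\Omega^2$ obtained by fixing the times, and put

$$\mathcal L(Q)(q,q')=\int_0^t\!\!\int_0^{t'}\!\!\iint P_{t-s}(x,dz)\,P_{t'-s'}(x',dz')\,\big(\mathcal KQ(s,s')\big)(z,z')\,ds'\,ds .$$

The mean-field network is

$$\bar h=a+Z^G,\qquad G=\mathcal L\mathcal N(G).\tag{5}$$

For $P_t=e^{-\gamma t}I$ this reads $(\partial_t+\gamma)(\partial_{t'}+\gamma)G=C_{\phi\phi}$ with $C_{\phi\phi}=\mathcal K\mathcal N(G)$. It is the propagator equation of [13, Section 8], with the noise kept in $a$ and $C_{\phi\phi}$ evaluated self-consistently.

An *observable of order $m$* is a functional

$$O(h)=\int_{\Omega^m}F\big(\mathbf x;h(x_1,t_1),\dots,h(x_m,t_m)\big)\,d\pi(\mathbf x),\qquad t_i\in[0,T].$$

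The nonnegative measure $\pi$ must be *admissible*, meaning that each of its one-point marginals is at most $\mu$. The Borel function $F$ satisfies $F(\mathbf x;0)=0$. It is $C^3$ in its last $m$ variables, with all partial derivatives of orders one to three bounded by $1$. Since $\pi$ may be singular, observables can test correlations between arbitrarily close neurons. The error is

$$\mathcal E(O)=\big(\mathbb E\,|O(h)-\mathbb EO(\bar h)|^2\big)^{1/2}.$$

## 4 Some network prototypes

**Discrete networks.** Let $\Omega=\mathbb Z/N\mathbb Z$. Let $J$ act as a matrix with covariance $\mathbb E[M_{ij}M_{i'j'}]=\Theta(i-i',j-j')/N$, where $\sum|\Theta|\le\kappa_0$. This includes independent couplings and the covariances of [5].

Here $v^2\le\kappa_0/N$, and (H2) and (H3) hold. So does (H1), because the covariance is dominated by that of a matrix with independent entries of variance $\kappa_0/N$. Independent Brownian noises of intensity $\sigma^2$, with deterministic initial data, give $\nu^2\le\sigma^2/(2\gamma N)$. Theorem 1 and the inequality $r\le\kappa v$ of Theorem 2 then give an error $O(N^{-1/2})$.

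**Continuous networks.** Hypothesis (H3) covers tori and the $p$-adic integers $\mathbb Z_p$. If $K_0\ge0$, then (H2) follows from (H1), because

$$\int K_0(x,y)\,d\mu(y)=\sum_\chi\widehat K(\chi,1)\chi(x)\le\sum_\chi\widehat K(\chi,1)=\mathbb E\|J1\|^2 .$$

## 5 The road map

Sections 6 and 7 state the main results, and Section 8 applies them to the toy model of [13]. Appendix A bounds the first derivatives of the network with respect to the disorder. Appendix B shows that the recurrent field is close to a Gaussian field with some covariance $\Gamma$. Appendix C shows that $\Gamma$ is close to $G$ under (H2). Appendix D proves the lower bounds, and Appendix E removes (H2) for stationary kernels.

We leave two problems open.

**Problem A.** Can $v^{1/4}$ be replaced by $v$ in Theorem 2(i)?

**Problem B.** Find a bound of the same kind when $r$ is not small, after adding a reaction term to (5).

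## 6 The error for general kernels

**Theorem 1.** *Assume* (H1) *and* (H2). *Then there is a unique covariance $G$ solving* (5), *and every observable of order $m$ satisfies*

$$\mathcal E(O)\le Cm^3e^{CT}(v+r+\nu).$$

The theorem also holds for the double-copy system of [13], in which two inputs drive the same $J$. One attaches a copy label to each time variable and defines $\nu$ for the pair of inputs; the proof is unchanged.

Two examples show that small $v$ does not suffice for general kernels. In both, $P_t=e^{-\gamma t}I$.

**The term $r$ cannot be omitted.** Let $J$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble, so that $v^2=2/N$ and $\mathcal T(R)=N^{-1}((\operatorname{tr}R)I+R^{\top})$. Then (H1) and (H2) hold. For a constant input $a$, formula (10) below gives

$$\mathbb E\langle1,h(t)\rangle=a+\tfrac12t^2\phi'(a)\phi(a)+O(t^3+N^{-1}),\qquad t\le1,$$

whereas $\mathbb E\bar h=a$. The difference is the familiar Onsager reaction.

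**Hypothesis (H2) cannot be omitted.** Let $\Omega=\{0,1,2\}\times\{1,\dots,n\}^2$ with the uniform measure, and put

$$Ju(0,i,j)=0,\qquad Ju(1,i,j)=\frac{\xi_i}{n^2}\sum_{k,l}u(0,k,l),\qquad Ju(2,i,j)=\frac1{\sqrt n}\sum_k\xi_{ijk}u(1,i,k).$$

Then (H1) holds uniformly in $n$, $v^2=1/n$, and $r\le2/n$. Take $\phi=\tanh$, with $a=1$ on layer $0$ and $a=0$ elsewhere. Solving layer by layer gives

$$h((2,i,j),T)=\Big(\frac1{\sqrt n}\sum_k\xi_{ijk}\Big)\int_0^Te^{-\gamma(T-s)}\phi\Big(\xi_i\phi(1)\frac{1-e^{-\gamma s}}{\gamma}\Big)ds .$$

This is a non-Gaussian scale mixture whose law does not depend on $n$. Since $\bar h$ is Gaussian, the worst error does not tend to zero.

## 7 Stationary kernels

For stationary kernels neither obstruction occurs.

**Theorem 2.** *Assume* (H1) *and* (H3). *Then $v\le\kappa$ and $r\le\kappa v$. Suppose in addition that $P_t=e^{-\gamma t}I$ and that the inputs are deterministic. Then there is a unique covariance solving* (5), *and the following hold.*

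(i) *Every observable of order $m$ satisfies $\mathcal E(O)\le Cm^3e^{CT}v^{1/4}$.*

(ii) *If* (H2) *also holds, in particular if $K_0\ge0$, then $\mathcal E(O)\le Cm^3e^{CT}v$.*

(iii) *If $\phi$ is not constant and $T>0$, there is $c=c(\kappa,\gamma,\phi,T)>0$ such that each of the inequalities*

$$(\operatorname{Var}O(h))^{1/2}\ge cv,\qquad|\mathbb EO(h)-\mathbb EO(\bar h)|\ge cv^2$$

*holds for some input and some observable of order one.*

Let $\mathcal E^*$ be the supremum of $\mathcal E(O)$ over deterministic inputs and observables of order one. Consider a sequence of networks as in Theorem 2, on groups that may vary, with fixed $\kappa,\gamma,T>0$ and a fixed nonconstant $\phi$. Then

$$\mathcal E^*\to0\quad\Longleftrightarrow\quad\|\square\|_{op}\to0 .$$

The same equivalence holds for the worst bias. In particular, the disorder-averaged network agrees with its Gaussian theory for all deterministic inputs only when $J=0$.

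## 8 The mean-field threshold in the $p$-adic toy model

Let $\Omega=\mathbb Z_p$. For a character $\chi$, let $\ell(\chi)$ be the least $j\ge0$ such that $\chi$ is trivial on $p^j\mathbb Z_p$. The covariance in [13, Section 12] has Fourier coefficients $p^{-\rho\max(\ell(\chi),\ell(\psi))}$, which are summable only for $\rho>2$.

We cut it off at level $L$, so that the kernel resolves $N=p^L$ neurons. We also fix the gain $g>0$ by requiring $\mathbb E\|J1\|^2=g^2$. Thus

$$\widehat K(\chi,\psi)=\frac{g^2}{S_L}\,p^{-\rho\max(\ell(\chi),\ell(\psi))}\,1_{\{\ell(\chi),\ell(\psi)\le L\}},\qquad S_L=1+(1-p^{-1})\sum_{j=1}^Lp^{j(1-\rho)} .$$

**Corollary 3.** *Let $\rho\ge0$, $T>0$ and $P_t=e^{-\gamma t}I$, and let $\phi$ be nonconstant. Then $\mathcal E^*$ lies between two positive multiples of $S_L^{-1/2}$, with constants depending only on $g,\gamma,\phi,T$. Hence, for fixed $p$ and $\rho$, as $L\to\infty$,*

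$$\mathcal E^*\asymp\begin{cases}N^{-(1-\rho)/2},&0\le\rho<1,\\(\log N)^{-1/2},&\rho=1,\\1,&\rho>1.\end{cases}$$

*Proof.* We have $v^2=g^2/S_L$. The function $\widehat K$ is a nonnegative combination of indicators of the subgroups $\{\ell(\chi),\ell(\psi)\le j\}$. Their Fourier series are nonnegative, so $K_0\ge0$.

It remains to check (H1). Let $\Pi_j$ be the projection onto functions constant on cosets of $p^j\mathbb Z_p$. Put $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Then

$$J=\sum_{j=0}^L\Delta_jJ\Pi_j+\sum_{j=0}^L\Pi_{j-1}J\Delta_j .$$

In real orthonormal bases, each summand is a matrix with at most $p^j$ rows and columns, whose entries are independent centered Gaussians of variance $v^2p^{-\rho j}$. Its mean-square norm is therefore at most an absolute constant times $v^2p^{j(1-\rho)}$.

The terms of the first sum have orthogonal ranges, as do the adjoints of the terms of the second. So the squared norm of each sum is at most the sum of the squared norms. Hence $\mathbb E\|J\|_{op}^2$ is at most an absolute constant times $v^2S_L=g^2$, and Theorem 2(ii) and (iii) apply. ∎

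Thus, at fixed gain, the Gaussian theory becomes exact for all deterministic inputs precisely when $\rho\le1$. The order of the error does not change at the value $\rho=2$ singled out in [13].

## Appendix A: First derivatives of the network

In Appendices A and B we assume (H1), together with (H2) or (H3). Then

$$\sum_k|A_ku(x)|^2\le\kappa^2\|u\|^2\qquad\text{for all }x\in\Omega,\ u\in L^2.\tag{6}$$

Under (H2) this is the Schur test for the symmetric kernel $K(x,\cdot,x,\cdot)$. Under (H3) the left side does not depend on $x$, so it equals $\mathbb E\|Ju\|^2$. These two appendices use (H2) and (H3) only through (6). Orthogonality of the $A_k$ gives

$$\Big\|\sum_k\theta_kA_k\Big\|_{HS}\le v|\theta|,\qquad\sum_k\langle A_k,M\rangle_{HS}^2\le v^2\|M\|_{HS}^2.\tag{7}$$

Put $u=\phi(h)$ and $X=h-a$. Then

$$X_q=\xi\cdot f_q,\qquad f_q^k=\int_0^t\big(P_{t-s}A_ku(s)\big)(x)\,ds,\tag{8}$$

and $|f_q|\le C$ by (6). Define

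$$Q(q,q')=\mathbb E[u(q)u(q')],\qquad\Gamma(q,q')=\mathbb E[f_q\cdot f_{q'}].$$

Then $\Gamma$ is a covariance and $\Gamma=\mathcal L(Q)$.

### A.1 Reduction to finitely many variables

Let $J_n=\sum_{k\le n}\xi_kA_k$. This kernel satisfies (6) and (7), and it satisfies (H1) by Jensen's inequality. Its reciprocity is at most $r+\sum_{k>n}\|A_k\|_{HS}^2$. Under (H3) we truncate $\widehat K$ to finite sets invariant under conjugation, which preserves stationarity.

Gronwall's inequality gives $\sup_t\|X_n(t)-X(t)\|\to0$ almost surely. The convergence also holds in mean square, since $\|X_n(t)\|\le C\sup_n\|J_n\|_{HS}$, which is square integrable by Doob's inequality. By (6), $\Gamma_n\to\Gamma$ pointwise and boundedly. It therefore suffices to prove our estimates for finite $n$, with constants independent of $n$.

For finite $n$, (6) shows that $J$ maps $L^2$ into the bounded Borel functions with norm at most $\kappa|\xi|$. We solve (4) for $X$ in that space. The implicit function theorem and Gronwall's inequality show that $f_q$ is $C^2$ in $\xi$, with derivatives of at most exponential growth. This justifies the integrations by parts below.

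### A.2 The estimates

The symbols $\partial_k$, $\nabla$ and $\operatorname{div}$ refer to $\xi$. We write $\partial_\theta=\sum_k\theta_k\partial_k$, $Df=(\partial_lf^k)_{k,l}$ and $d_q=\operatorname{div}f_q$.

Let $U$ solve

$$U(t,s)=P_{t-s}+\int_s^tP_{t-\sigma}J\phi'(h(\sigma))U(\sigma,s)\,d\sigma,$$

and put $R(t,s)=\phi'(h(t))U(t,s)$. Differentiating (4) gives

$$\partial_kX(t)=\int_0^tU(t,s)A_ku(s)\,ds,\qquad\partial_ku(t)=\int_0^tR(t,s)A_ku(s)\,ds.\tag{9}$$

Together with (8) and Gaussian integration by parts, this yields

$$d(t)=\int_0^t\!\!\int_0^sP_{t-s}\,\mathcal T(R(s,\sigma))\,u(\sigma)\,d\sigma\,ds,\qquad\mathbb EX(t)=\mathbb E\,d(t).\tag{10}$$

We write $Y\lesssim Y'$ if $Y\le\Lambda Y'$, where the random factor $\Lambda$ does not depend on the points or times and satisfies $\mathbb E\Lambda^j\le C_je^{C_jT}$ for all $j$.

By (7), $\|J\|_{op}$ is a $v$-Lipschitz function of $\xi$. Gaussian concentration then gives $\mathbb Ee^{s\|J\|_{op}}\le e^{s\kappa+s^2v^2/2}$ for $s\ge0$. Also $\|U(t,s)\|_{op}\le\exp(\|\phi'\|_\infty T\|J\|_{op})$. Consequently

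$$\|J\|_{op}+\|U(t,s)\|_{op}+\|R(t,s)\|_{op}\lesssim1,$$

provided that $v(1+T)\le1+2\kappa$. This condition will hold whenever we use the notation.

**Lemma 4.** *For bounded operators $B,R,R'$ and $u,u'\in L^2$,*

$$\Big|\sum_{k,l}\langle A_kRA_lu,\,BA_lR'A_ku'\rangle\Big|\le\kappa^2v^2\|B\|_{op}\|R\|_{op}\|R'\|_{op}\|u\|\|u'\|.$$

*Proof.* We follow [2]. Put $w_l=RA_lu$ and $y_k=\sum_lA_l^*B^*A_kw_l$. The sum equals $\sum_k\langle y_k,R'A_ku'\rangle$.

Take an orthonormal basis $(e_i)$ of $L^2$, and let $M_i=\sum_lA_le_i\otimes w_l$. Then $\langle y_k,e_i\rangle=\langle A_k,BM_i\rangle_{HS}$. By (7),

$$\sum_k\|y_k\|^2\le v^2\|B\|_{op}^2\sum_i\|M_i\|_{HS}^2=v^2\|B\|_{op}^2\sum_{l,l'}\langle A_l,A_{l'}\rangle_{HS}\langle w_l,w_{l'}\rangle\le v^4\|B\|_{op}^2\sum_l\|w_l\|^2 .$$

The Cauchy–Schwarz inequality and (6) finish the proof. ∎

**Lemma 5.** *Suppose that $v(1+T)\le1+2\kappa$. The following hold uniformly in the points and times.*

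(a) $\|X(t)\|^2+\sum_k\|\partial_kX(t)\|^2\lesssim1$, *and* $\|\partial_\theta X(t)\|\lesssim v|\theta|$.

(b) $\|Df_q\|_{op}\lesssim v$ *and* $\|d(t)\|\lesssim r$.

(c) *The kernel $(x,x')\mapsto\operatorname{tr}(Df_qDf_{q'})$ has trace norm $\lesssim v^2$. The integral of its absolute value against any admissible measure is $\lesssim v^2$.*

(d) $\operatorname{Var}(f_q\cdot f_{q'})\le Ce^{CT}(v+\nu)^2$ *and* $\operatorname{Var}O(h)\le Cm^2e^{CT}(v+\nu)^2$.

*Proof.* Part (a) follows from (4), (6), (7) and (9). By (6) and (8), $|\partial_\theta f_q|\le\kappa\int_0^t\|\partial_\theta u(s)\|ds$. This and (10) give (b).

For (c), note that

$$\partial_lf_q^k=\int_0^t\!\!\int_0^s\big(P_{t-s}A_kR(s,\sigma)A_lu(\sigma)\big)(x)\,d\sigma\,ds .$$

The pairing of the kernel $\sum_{k,l}\partial_lf_q^k\,\partial_kf_{q'}^l$ with a contraction $B$ is thus a time integral of sums as in Lemma 4, with $P_{t-s}^*BP_{t'-s'}$ in place of $B$. Duality gives the bound on the trace norm.

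If $\pi$ is admissible and $|b|\le1$, then $\langle e,Be'\rangle=\int b(x,x')e(x)e'(x')\,d\pi$ defines a contraction. Taking $b$ to be the sign of the kernel gives the second assertion.

For (d), the gradient of $f_q\cdot f_{q'}$ in $\xi$ has norm $\lesssim v$ by (b), and that of $O(h)$ has norm $\lesssim mv$ by (a). For fixed $\xi$, Gronwall's inequality shows that their Lipschitz constants in $a$ are $\lesssim1$ and $\lesssim m$. Now use $\operatorname{Var}\le\mathbb E\operatorname{Var}_\xi+\mathbb E\operatorname{Var}_a$ and the Gaussian Poincaré inequality. ∎

## Appendix B: Gaussian approximation

**Lemma 6.** *Let $\xi$ be standard Gaussian in $\mathbb R^n$. Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R^n$ be $C^2$, with derivatives up to order two of at most exponential growth. Put $X_i=\xi\cdot f_i$ and $d_i=\operatorname{div}f_i$. For $g\in C_b^2(\mathbb R^m)$, write $g_j=(\partial_jg)(X)$. Then*

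$$\begin{aligned}\mathbb E[X_ig(X)]=\mathbb E[d_ig(X)]&+\sum_j\mathbb E\Big[g_j\big(f_i\cdot f_j+\operatorname{tr}(Df_iDf_j)+d_j(X_i-d_i)\big)\Big]\\&+\sum_j\mathbb E\big[\nabla g_j\cdot(Df_jf_i-d_jf_i)\big].\end{aligned}$$

*Proof.* We use $\mathbb E[\xi\cdot V]=\mathbb E\operatorname{div}V$ twice. Taking $V=g(X)f_i$ gives

$$\mathbb E[X_ig(X)]=\mathbb E[d_ig(X)]+\sum_j\mathbb E\big[g_j(f_i\cdot f_j+\xi\cdot Df_jf_i)\big].$$

Put $W=Df_jf_i-d_jf_i$, so that $\xi\cdot Df_jf_i=\xi\cdot W+d_jX_i$. The divergence of each of the two terms of $W$ contains $\nabla d_j\cdot f_i$. These contributions cancel, and

$$\operatorname{div}W=\operatorname{tr}(Df_iDf_j)-d_id_j .$$

Now take $V=g_jW$. ∎

**Proposition 7.** *Put $\delta=v+r+\nu$. Every observable of order $m$ satisfies*

$$\big(\mathbb E|O(h)-\mathbb EO(a+Z^\Gamma)|^2\big)^{1/2}\le Cm^3e^{CT}\delta .$$

*Proof.* We always have $|O(h)-O(a)|\le Cm\|J\|_{op}$, $\operatorname{Var}O(a)\le m^2\nu^2$, and $|\mathbb EO(a+Z^\Gamma)-\mathbb EO(a)|\le Cm$. These bounds suffice if $\delta(1+T)>1$.

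Assume $\delta(1+T)\le1$. By Lemma 5(d), it remains to compare the expectations. Fix $\mathbf x$, and use the index $i$ for evaluation at $q_i=(x_i,t_i)$. Let

$$H(\theta)=\mathbb E\,F\big(\mathbf x;(a_i+\sqrt\theta X_i+\sqrt{1-\theta}Z_i^\Gamma)_{i\le m}\big).$$

Write $F_i$ and $F_{ij}$ for the partial derivatives of $F$ at this argument. Integration by parts in $Z^\Gamma$ gives

$$H'(\theta)=\frac1{2\sqrt\theta}\sum_i\mathbb E[X_iF_i]-\frac12\sum_{i,j}\Gamma_{ij}\,\mathbb EF_{ij}.\tag{11}$$

Apply Lemma 6 conditionally on $(a,Z^\Gamma)$, with $g=F_i$. Then $g_j=\sqrt\theta F_{ij}$ and $|\nabla g_j|\le\theta\sum_{j'}|\nabla X_{j'}|$. Since $|f_i|\le C$,

$$\begin{aligned}|H(1)-H(0)|\le C\sum_{i,j,j'}\mathbb E\Big[&|d_i|+|f_i\cdot f_j-\Gamma_{ij}|+|\operatorname{tr}(Df_iDf_j)|\\&+|d_j|(|X_i|+|d_i|)+|\nabla X_{j'}|(\|Df_j\|_{op}+|d_j|)\Big].\end{aligned}$$

Integrate against $\pi$. Its image under $\mathbf x\mapsto(x_i,x_j)$ is admissible, also when $i=j$. By Lemma 5 and the Cauchy–Schwarz inequality, the five terms contribute at most $Ce^{CT}$ times

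$$r,\qquad v+\nu,\qquad v^2,\qquad r(1+r),\qquad v+r,$$

respectively. Each of these is at most $2\delta$. ∎

## Appendix C: The mean-field equation

For a kernel $M$ on $\Omega^2$ we use one of two seminorms, both denoted by $\|M\|_\bullet$.

- In the setting of Theorem 1, it is the supremum of $\int|M|\,d\pi$ over admissible $\pi$.
- In the setting of Theorem 2, where $P_t=e^{-\gamma t}I$, it is the trace norm.

With $\|\cdot\|_\infty$ the supremum over all points, put

$$[Q]_t=\sup_{s,s'\le t}\|Q(s,s')\|_\bullet,\qquad|G|_t=[G]_t+\sup_{s,s'\le t}\|G(s,s')\|_\infty .$$

We will use the *Gram bound*: a kernel $\alpha(x)\cdot\beta(x')$, with $\alpha,\beta$ Hilbert-valued, has trace norm at most $\|\alpha\|_{L^2}\|\beta\|_{L^2}$. It shows that $|G|_T<\infty$ for every covariance.

**Lemma 8.** *In either setting,*

$$[\mathcal N(G)-\mathcal N(G')]_t\le C|G-G'|_t,\qquad|\mathcal L(M)|_t\le C\int_0^t[M]_s\,ds.\tag{12}$$

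*There is a unique covariance $G$ solving* (5), *and it satisfies*

$$|\Gamma-G|_T\le Ce^{CT}[Q-\mathcal N(\Gamma)]_T.\tag{13}$$

*Proof.* Take $Z^G$ and $Z^{G'}$ independent, and let $Z_\theta=\sqrt\theta Z^G+\sqrt{1-\theta}Z^{G'}$. For a function $F$ of the values at finitely many points, Gaussian interpolation gives

$$\mathbb EF(a+Z^G)-\mathbb EF(a+Z^{G'})=\frac12\int_0^1\sum_{i,j}(G-G')(q_i,q_j)\,\mathbb EF_{ij}(a+Z_\theta)\,d\theta.\tag{14}$$

Take $F=\phi\otimes\phi$. Each $F_{ij}$ has the form $b(x_1)b'(x_2)$ with $b,b'$ bounded, and multiplication by such a product is bounded for $\|\cdot\|_\bullet$. For $i=j$, the factor $(G-G')(q_i,q_i)$ is a function of one variable, so its seminorm is at most its supremum. This proves the first inequality in (12).

Under (H2), the measure $\kappa^{-2}|K(z,y,z',y')|\,d\mu(y)d\mu(y')$ is admissible for all $z,z'$. Hence $\|\mathcal KM\|_\infty\le\kappa^2\|M\|_\bullet$. In this setting we also have $\|\cdot\|_\bullet\le\|\cdot\|_\infty$.

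In the setting of Theorem 2, use $\mathcal K(e\otimes e')=\sum_kA_ke\otimes A_ke'$. By (6) and the singular value decomposition, both the supremum and the trace norm of $\mathcal KM$ are at most $\kappa^2\|M\|_\bullet$.

In both cases the second inequality in (12) now follows from

$$\int_0^t\!\!\int_0^{t'}e^{-\gamma(t-s)-\gamma(t'-s')}\big([M]_s+[M]_{s'}\big)\,ds'ds\le\frac2\gamma\int_0^{t\vee t'}[M]_s\,ds .$$

The map $\mathcal{LN}$ sends covariances to covariances, as one sees from (8) with $u=\phi(a+Z^G)$. By (12), its iterates converge for $|\cdot|_T$. The limit is bounded, Borel and positive semidefinite. Its canonical pseudometric is a uniform limit of separable pseudometrics, so the limit is a covariance. It solves (5). Gronwall's inequality gives uniqueness, and it gives (13) because $\Gamma=\mathcal L(Q)$. ∎

**Proof of Theorem 1.** Apply Proposition 7 with $m=2$ and

$$F=\pm C^{-1}\big(\phi\otimes\phi-\phi(0)^2\big),$$

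where the sign at $(x_1,x_2)$ is that of $Q-\mathcal N(\Gamma)$. This gives $[Q-\mathcal N(\Gamma)]_T\le Ce^{CT}\delta$. By (13) and (14),

$$|\mathbb EO(a+Z^\Gamma)-\mathbb EO(\bar h)|\le m^2|\Gamma-G|_T\le Cm^2e^{CT}\delta.\tag{15}$$

Combine this with Proposition 7. ∎

## Appendix D: Reciprocity and lower bounds for stationary kernels

Assume (H1) and (H3). We extend operators complex-linearly and write $(e,e')=\int ee'\,d\mu$.

### D.1 Reciprocity

The Fourier expansion of $K_0$ gives $\mathbb E|(\bar\chi,J\psi)|^2=\widehat K(\chi,\psi)$. Hence

$$\sum_\chi\widehat K(\chi,\psi)=\mathbb E\|J\psi\|^2\le\kappa^2,$$

and $v\le\kappa$. The same expansion gives

$$(\bar\chi,\mathcal T(R)u)=\sum_\psi\widehat K(\chi,\psi)\,(\bar\psi,R\bar\chi)\,(\psi,u).\tag{16}$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$|(\bar\chi,\mathcal T(R)u)|^2\le\|R\bar\chi\|^2\sum_\psi\widehat K(\chi,\psi)^2|(\psi,u)|^2\le v^4\|R\bar\chi\|^2\|u\|^2.\tag{17}$$

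Summing the first inequality over $\chi$ gives $r\le\kappa v$. Theorem 2(ii) now follows from Theorem 1.

### D.2 Proof of Theorem 2(iii)

Choose $\chi,\psi$ with $\widehat K(\chi,\psi)=v^2$. Since $\phi$ is bounded and nonconstant, $(\phi')^2$ is nonconstant. So there is $z_0$ with $\phi'(z_0)\phi''(z_0)\ne0$, and both $\phi$ and $\phi'$ are invertible near $z_0$. Fix $c_0>0$ such that their local inverses are defined within distance $c_0$ of $\phi(z_0)$ and $\phi'(z_0)$.

We use observables $O(h)=\langle e,h(t)\rangle$, with $e\in\{\operatorname{Re}\chi,\operatorname{Im}\chi\}$ and a small $t\le\min(1,T)$. The estimates of Appendix A apply on this time interval because $v\le\kappa$.

*The variance.* Split $(\bar\chi,J\psi)$ into four terms by taking real and imaginary parts. This gives $e$ as above, and a real $e_1$ with $|e_1|\le1$, such that $\langle e,Je_1\rangle$ has standard deviation at least $v/4$.

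Take $a$ constant in time, with $\phi(a)=\phi(z_0)\pm c_0e_1$. For one of the two signs, $\langle e,J\phi(a)\rangle$ has standard deviation at least $c_0v/4$.

For $s\le t$ we have $\|U(t,s)-I\|_{op}\lesssim t$ and $\|X(s)\|\lesssim t$. By (7) and (9),

$$\big|\nabla\langle e,X(t)-tJ\phi(a)\rangle\big|\lesssim t^2v .$$

The Poincaré inequality now gives

$$(\operatorname{Var}O(h))^{1/2}\ge c_0tv/4-Ct^2v .$$

A small fixed $t$ proves the first inequality.

*The bias.* Since $|\chi|=1$, every input satisfies, for $\sigma\le s\le t$,

$$\big\|\big(R(s,\sigma)-\phi'(a(s))\big)\bar\chi\big\|\le C\|U(s,\sigma)-I\|_{op}+C\|X(s)\|\lesssim t .$$

Also $\mathbb EO(\bar h)=\langle e,a(t)\rangle$. Therefore (10) and (17) give

$$\mathbb EO(h)-\mathbb EO(\bar h)=\int_0^t\!\!\int_0^s\big\langle e,\mathcal T(\phi'(a(s)))\,\phi(a(\sigma))\big\rangle\,d\sigma\,ds+O(t^3v^2),\tag{18}$$

uniformly in the input.

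By (16), $(\bar\chi,\mathcal T(\chi\psi)\bar\psi)=v^2$. Splitting into eight terms gives $e$ as above, and real $e_1,e_2$ bounded by $1$, with $|\langle e,\mathcal T(e_2)e_1\rangle|\ge v^2/8$. For signs $\epsilon_1,\epsilon_2$, define a step input by

$$\phi(a)=\phi(z_0)+\epsilon_1c_0e_1\ \text{ before time }t/2,\qquad\phi'(a)=\phi'(z_0)+\epsilon_2c_0e_2\ \text{ afterwards}.$$

Sum the double integral in (18) over the four choices, with weights $\epsilon_1\epsilon_2$. Only the region $\sigma<t/2<s$ contributes, and the sum is $t^2c_0^2\langle e,\mathcal T(e_2)e_1\rangle$. For one choice, the integral thus has absolute value at least $t^2c_0^2v^2/32$.

Interpolating across the jump on a short enough interval gives a continuous input for which it is at least $t^2c_0^2v^2/40$. A small fixed $t$ in (18) completes the proof. ∎

## Appendix E: Stationary kernels without (H2)

We prove Theorem 2(i). By Proposition 7, the bound $r\le\kappa v$, (13) and the first inequality in (15), it suffices to show that

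$$[Q-\mathcal N(\Gamma)]_T\le Ce^{CT}v^{1/4}\tag{19}$$

for the trace norm. The left side is always at most $C$, and it vanishes if $v=0$. So we may assume that $v(1+T)\le1$ and that $\varepsilon=v^{1/4}\in(0,1/2]$. The trace norm is lower semicontinuous under Hilbert–Schmidt convergence, so we may again take $n$ finite.

Here $f_q^k=(A_kw(t))(x)$, where $w(t)=\int_0^te^{-\gamma(t-s)}u(s)\,ds$. We have $\|w\|\le C$ and, by Lemma 5(a), $\sum_l\|\partial_lw\|^2\lesssim1$.

Group the indices $k$ into classes $I$ according to the pair $\{\chi,\bar\chi\}$ that occurs in $A_k$. The explicit form of the $A_k$ gives two properties.

- **(P1)** The $A_k$ with $k\in I$ take values in a common space of dimension at most two.
- **(P2)** For $e\in L^2$, the sum $\sum_{k\in I}|A_ke(x)|^2$ does not depend on $x$.

### E.1 Smoothing in the disorder

Put $\lambda=\sqrt{1-\varepsilon^2}$, and write $\xi=\lambda\xi'+\varepsilon\xi''$ with $\xi',\xi''$ independent standard Gaussian vectors. Let $\mathcal MV=\mathbb E[V(\xi')\mid\xi]$ be the Mehler operator, and let $\nabla^*V=\xi\cdot V-\operatorname{div}V$.

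The operator $\mathcal M$ multiplies the $j$th Wiener chaos by $\lambda^j$. Hence $\nabla\mathcal M=\lambda\mathcal M\nabla$, and

$$\mathbb E|\mathcal MV-V|^2\le\varepsilon^2\,\mathbb E|\nabla V|^2,\qquad\mathbb E|\nabla\mathcal MV|^2\le\varepsilon^{-2}\,\mathbb E|V|^2.\tag{20}$$

For a vector field $V$ we also have

$$\nabla^*\mathcal MV=\lambda^{-1}\mathcal M\nabla^*V=\varepsilon^{-1}\mathbb E[\xi''\cdot V(\xi')\mid\xi].\tag{21}$$

Indeed, testing any of the three expressions against $g(\xi)$ gives $\mathbb E[\nabla g(\xi)\cdot V(\xi')]$.

Set $\tilde w=\mathcal Mw$, $\tilde f=\mathcal Mf$, and

$$Y_q=\nabla^*\tilde f_q=\lambda^{-1}\mathcal M(X_q-d_q).$$

Let $\tilde\Gamma(q,q')=\mathbb E[\tilde f_q\cdot\tilde f_{q'}]$, and define $\tilde Q$ like $Q$, with $a+Y$ in place of $h$. By (20) and Lemma 5,

$$\mathbb E\|Y(t)-X(t)\|^2+\mathbb E|\tilde f_q-f_q|^2\le Ce^{CT}\varepsilon^2 .$$

The Gram bound and (12) then give

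$$[Q-\tilde Q]_T+[\mathcal N(\Gamma)-\mathcal N(\tilde\Gamma)]_T\le Ce^{CT}\varepsilon.\tag{22}$$

Since $\nabla Y=\mathcal M\nabla X-\lambda^{-1}\nabla\mathcal Md$, we also obtain

$$\mathbb E\int|\nabla Y_q|^2d\mu(x)\le Ce^{CT},\qquad\mathbb E\sup_{|\theta|=1}\|\partial_\theta Y(t)\|^2\le Ce^{CT}v^2\varepsilon^{-2}.\tag{23}$$

### E.2 Interpolation

We have $\partial_lY_q=\tilde f_q^l+\nabla^*\partial_l\tilde f_q$. Two integrations by parts therefore give

$$\mathbb E[Y_ig(Y)]=\sum_j\mathbb E\Big[g_j\big(\tilde f_i\cdot\tilde f_j+\operatorname{tr}(D\tilde f_iD\tilde f_j)\big)+\nabla g_j\cdot D\tilde f_j\tilde f_i\Big].$$

Use this in (11), with $(Y,\tilde\Gamma)$ in place of $(X,\Gamma)$ and with $F=\phi\otimes\phi$. At fixed times, the kernel $\tilde Q-\mathcal N(\tilde\Gamma)$ equals

$$\frac12\int_0^1\sum_{i,j=1}^2\mathbb E\Big[F_{ij}\operatorname{tr}(D\tilde f_iD\tilde f_j)+F_{ij}(\tilde f_i\cdot\tilde f_j-\tilde\Gamma_{ij})+\nabla F_{ij}\cdot D\tilde f_j\tilde f_i\Big]d\theta.\tag{24}$$

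Here $F_{ij}$ is a product $b(x_1)b'(x_2)$ of bounded functions. Its gradient is a combination of $\nabla Y_1$ and $\nabla Y_2$ with coefficients of the same form. Such products increase trace norms by at most a constant factor.

The first term in (24) is an average of the crossing terms in Lemma 5(c), with the two factors evaluated at different Gaussian vectors. Lemma 4 still applies. For $i\ne j$, the trace norm is $\lesssim v^2$. For $i=j$, the trace is a function of one variable, with $L^1$ norm $\lesssim v^2$ and supremum at most $\kappa^2\sum_l\|\partial_l\tilde w\|^2\lesssim1$. Its trace norm as a kernel is its $L^2$ norm, which is $\lesssim v$.

For the second term we use, conditionally on the auxiliary Gaussian field, the identity

$$\operatorname{Cov}(V_1,V_2)=\int_0^1\mathbb E[\nabla V_1(\xi)\cdot\nabla V_2(\xi^{(s)})]\,ds,$$

where $\xi^{(s)}=s\xi+\sqrt{1-s^2}\,\hat\xi$ and $\hat\xi$ is an independent copy of $\xi$. The last two terms of (24) then reduce to the random kernels

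$$\tilde f_i\cdot D\tilde f_j\,\nabla Y_{j'}\qquad\text{and}\qquad\nabla Y_{j'}\cdot D\tilde f_j\,\tilde f_i,\qquad i,j,j'\in\{1,2\}.\tag{25}$$

In the first kernel, $\tilde f$ and $D\tilde f$ are evaluated at $\xi^{(s)}$. Everything else is evaluated at $\xi$.

Suppose that $j\in\{i,j'\}$. Apply $D\tilde f_j$, or its transpose, to a vector carrying the same index. Since $\|D\tilde f_j\|_{op}\lesssim v$, the Gram bound and (23) give expected trace norm at most $Ce^{CT}v$.

### E.3 The remaining kernels

When $i=j'\ne j$, both kernels in (25) have the form

$$(x,x')\mapsto\sum_{k,l}\alpha^k(x)\beta^l(x)\,(A_k\partial_l\tilde w)(x'),\tag{26}$$

with $(\alpha,\beta)=(\tilde f,\nabla Y)$ and $(\alpha,\beta)=(\nabla Y,\tilde f)$, respectively. Put $\alpha_I=(\alpha^k)_{k\in I}$, and define

$$s_I^2=\sum_{k\in I}\sum_l\|A_k\partial_l\tilde w\|^2,\qquad\omega_I(x)=s_I^{-2}\sum_{k\in I}\|A_k\partial_{\beta(x)}\tilde w\|^2,$$

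omitting the classes with $s_I=0$. By (6), $\sum_Is_I^2\lesssim1$. Moreover, $\omega_I(x)$ is a positive semidefinite quadratic form of trace one, evaluated at $\beta(x)$. Hence

$$0\le\omega_I\le|\beta|^2,\qquad\int\omega_I\,d\mu\le\sup_{|\theta|=1}\|\theta\cdot\beta\|^2.\tag{27}$$

By (P1), the part of (26) with $k\in I$ has rank at most two. Its squared Hilbert–Schmidt norm is at most $s_I^2\int|\alpha_I|^2\omega_I\,d\mu$. Summing over $I$ and using the Cauchy–Schwarz inequality, we see that (26) has trace norm $\lesssim\Sigma^{1/2}$, where

$$\Sigma=\sum_I\int|\alpha_I|^2\,\omega_I\,d\mu .$$

*The case $(\alpha,\beta)=(\tilde f,\nabla Y)$.* By (P2), the numbers $|\alpha_I|^2$ do not depend on $x$, and their sum is at most $C$. So (23) and (27) give $\mathbb E\Sigma\le Ce^{CT}v^2\varepsilon^{-2}$.

*The case $(\alpha,\beta)=(\nabla Y,\tilde f)$.* By (7) and (27), we have $\omega_I\le C$ and $\int\omega_I\,d\mu\le Cv^2$ for every $\xi$. By (21),

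$$\partial_lY_q=\tilde f_q^l+\lambda\varepsilon^{-1}\,\mathbb E[\xi''\cdot\partial_lf_q(\xi')\mid\xi].$$

The first summand contributes at most $Cv^2$ to $\Sigma$, by (P2). Since $\omega_I$ is a function of $\xi$, Jensen's inequality gives

$$\mathbb E\Sigma\le Cv^2+2\varepsilon^{-2}\sum_I\sum_{l\in I}\mathbb E\int\omega_I(x)\,\big(\xi''\cdot\partial_lf_q(\xi')\big)^2d\mu(x).$$

Given $\xi'$, the variable $\xi''\cdot\partial_lf_q(\xi')$ is centered Gaussian. By (6), its variance is at most $\kappa^2\|\partial_lw(\xi')\|^2$ for every $x$. Apply the Cauchy–Schwarz inequality in $(x,\xi'')$, using $\int\omega_I^2\,d\mu\le Cv^2$ and the Gaussian fourth moment. The term with index $l$ is then at most $Cv\,\mathbb E\|\partial_lw\|^2$. Summing over $l$ gives $\mathbb E\Sigma\le Ce^{CT}v\varepsilon^{-2}$.

We have now estimated every term of (24), and

$$[\tilde Q-\mathcal N(\tilde\Gamma)]_T\le Ce^{CT}v^{1/2}\varepsilon^{-1}.$$

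Together with (22) and $\varepsilon=v^{1/4}$, this proves (19) and completes the proof of Theorem 2. ∎
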